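# Which convex loss functions preserve the rank of kernels learned from similarity matrices?

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity matrix with few negative eigenvalues is nearly a kernel, so one expects a kernel learned from it to keep nearly all of its dimensions. We determine the even convex entrywise losses for which this is true. Suppose the conjugate of the loss is a power series with nonnegative coefficients. Then some optimal kernel dominates the similarity matrix, and its rank is at least the number of positive eigenvalues. For **every other loss**, there are $n\times n$ similarity matrices with at least $n-1$ positive eigenvalues for which all optimal kernels have rank $O(n^{1-1/d})$, where $d$ depends only on the loss. The Huber and log-cosh losses preserve rank, and $|x|^p$ does so exactly for $p=1$ and $p=2,\frac43,\frac65,\dots$. For $p>2$ the rank can fall to $O(\sqrt n)$. Strictly convex losses of the first kind also admit a low-rank dual without spurious local optima. When one kernel is fitted to several similarity matrices, only the squared loss avoids collapse.

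## 1 Introduction

Support vector machines (SVMs) need a positive semidefinite (psd) kernel, but many useful similarity scores are indefinite. One remedy is to train the classifier together with a psd matrix that stays close to the scores, as measured by a convex loss. The rank of this matrix is the dimension of the feature space left to the classifier. In this paper we ask how much of that dimension the repair can destroy. If only one eigenvalue has the wrong sign, can more than one dimension be lost?

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\mathbb S^n_+$ for the psd cone. The numbers of positive and negative eigenvalues of $A$ are $n_+(A)$ and $n_-(A)$, and $\kappa(A)=n-n_+(A)$. The all-ones matrix is $J$, and $\phi[A]$ is obtained by applying $\phi$ to each entry of $A$. Let $\mathbf y\in\{\pm1\}^n$ contain both labels, and let $C>0$. The SVM dual value is

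$$\omega(K)=\max_{\boldsymbol\alpha\in\mathcal A}\Big[\mathbf 1^\top\boldsymbol\alpha-\tfrac12\boldsymbol\beta^\top K\boldsymbol\beta\Big],\qquad \boldsymbol\beta=\mathrm{diag}(\mathbf y)\boldsymbol\alpha, \tag{1}$$

where $\mathcal A=\{\boldsymbol\alpha\in[0,C]^n:\mathbf y^\top\boldsymbol\alpha=0\}$. On $\mathbb S^n_+$ the function $\omega$ is nonincreasing in the psd order, and $0<\omega\le Cn$.

### 1.1 Background and Related work

Luss and d'Aspremont [9] minimize $\omega(K)+\rho\|K-S\|_F^2$ for a similarity matrix $S$. Their optimal kernel is the positive part of $S+\boldsymbol\beta\boldsymbol\beta^\top/(4\rho)$. It satisfies $K\succeq S$, and hence $\operatorname{rank}K\ge n_+(S)$. Chen, Gupta and Recht [3] use the unsquared norm. Kundu, Tankasali, Bhattacharyya and Ben-Tal [8] allow general convex losses and several similarity matrices. They point out that the closed form is then unavailable, solve the problem by mirror descent, and observe that the loss affects accuracy. They do not describe the optimal kernels, and we know of no earlier classification of losses by the rank they retain.

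The theorem of Schoenberg and Rudin [12, 11] says that the entrywise maps preserving psd matrices of all sizes are the power series with nonnegative coefficients. Jawanpuria, Lapin, Hein and Schiele [6] used this class in output kernel learning. They showed that the psd constraint can be dropped for regularizers with such conjugates, including $|x|^{2j/(2j-1)}$. Our positive results extend their idea to indefinite similarity matrices, where the constraint cannot be dropped.

The work closest to our negative results is by Belton, Guillot, Khare and Putinar [1, Theorem A]. They show that $n_-(\phi[Z])$ is unbounded over psd $Z$ unless $\phi-\phi(0)$ is in Schoenberg's class. Their proof takes direct sums of a counterexample. In our problem this would also multiply the negative eigenvalues of the input, so it does not say what a nearly psd input can lose.

Factoring a psd variable as $UU^\top$ is due to Burer and Monteiro [2]. For a smooth strongly convex objective with condition number $c$ and a minimizer of rank $r^*$, Zhang [14] excludes spurious local minima when $U$ has more than $(c-1)^2r^*/4$ columns. Without a bound on $c$, as many as $n$ columns can be needed.

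**Contributions:** We prove a dichotomy for all even convex entrywise losses, without smoothness assumptions. For one class, which we call Schoenberg losses, at most $\kappa(S)$ dimensions need be lost (Theorem 3.1). If such a loss is strictly convex, $\kappa(S)$ columns give a factored dual without spurious local optima, whatever the condition number (Proposition 3.2). Our main result is the converse: under any other loss, an input with $\kappa(S)\le1$ can lose all but $O(n^{1-1/d})$ dimensions (Theorem 3.5). We deduce that only the squared loss is safe when several similarity matrices share one kernel (Theorem 3.6).

Section 2 gives the formulations and their optimality conditions. Section 3 proves the results, and section 4 applies them to common losses.

## 2 Problem formulation

A *loss* is an even convex function $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$ and $\ell\not\equiv0$. Put $L(E)=\sum_{j,k}\ell(E_{jk})$ and $R=\lim_{x\to\infty}\ell(x)/x\in(0,\infty]$. The domain of the conjugate $\ell^*$ has interior $(-R,R)$. For $|z|<R$, let $\phi(z)$ be the midpoint of $\partial\ell^*(z)$. Thus $\phi$ is odd and nondecreasing, and it is the inverse of $\ell'$ when that inverse exists.

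**Definition.** We call $\ell$ a *Schoenberg loss* if $\phi(z)=\sum_{j\text{ odd}}c_jz^j$ on $(-R,R)$, with all $c_j\ge0$.

Fix $S_1,\dots,S_m\in\mathbb S^n$, $\rho>0$ and $\tau\ge0$, and let $\mathcal K=\{K\in\mathbb S^n_+:\operatorname{tr}K\ge\tau\}$. Following [8], the single kernel formulation is

$$\min_{K\in\mathcal K}\ \omega(K)+\rho\sum_{i=1}^mL(K-S_i). \tag{2}$$

The multiple kernel formulation, with $\mathbf K=(K_1,\dots,K_m)$, is

$$\min_{\mathbf K\in\mathcal K^m}F(\mathbf K)\equiv\Omega(\mathbf K)+\rho\sum_{i=1}^mL(K_i-S_i),\qquad \Omega(\mathbf K)=\sup_{\boldsymbol\gamma>0,\ \sum_i\gamma_i\le1}\omega\Big(\sum_i\frac{K_i}{\gamma_i}\Big). \tag{3}$$

They coincide for $m=1$. Both have solutions because $L$ is coercive.

The constraint in [8] is $\operatorname{tr}K=\tau$. For small $\tau$ that constraint lowers the rank by itself, even in a Frobenius projection, so we use an inequality to isolate the effect of the loss. Taking $\tau=0$ gives the setting of [9]. Taking $\tau$ large gives that of [8]. Indeed, an optimal $K_i$ with $\operatorname{tr}K_i>\tau$ also minimizes $F$ over $\mathbb S^n_+$ with the other kernels fixed. Then $L(K_i-S_i)\le L(S_i)+Cn/\rho$, which bounds its trace independently of $\tau$. The same argument applies to (2).

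**Lemma 2.1.** *A point $\mathbf K\in\mathcal K^m$ solves (3) if and only if there are $(\boldsymbol\alpha,\boldsymbol\gamma)$ attaining $\Omega(\mathbf K)$, numbers $\nu_i\ge0$ and matrices $X_i\succeq0$ such that, for all $i$,*

$$Z_i:=\frac{\boldsymbol\beta\boldsymbol\beta^\top}{2\rho\gamma_i}+\nu_iI+X_i\in\partial L(K_i-S_i),\qquad K_iX_i=0,\qquad \nu_i(\operatorname{tr}K_i-\tau)=0. \tag{4}$$

*In that case every solution $\mathbf K'$ satisfies $K_i'X_i=0$ for all $i$.*

*Proof.* Assume (4) and let $\mathbf K'\in\mathcal K^m$. Bound $\Omega(\mathbf K')$ below using $(\boldsymbol\alpha,\boldsymbol\gamma)$, and bound each loss below using $Z_i$. This gives

$$F(\mathbf K')-F(\mathbf K)\ge\rho\sum_i\langle\nu_iI+X_i,K_i'-K_i\rangle\ge\rho\sum_i\langle X_i,K_i'\rangle\ge0.$$

Sufficiency and the last assertion follow.

For necessity, let $H$ equal $\Omega$ on $\mathcal K^m$ and $+\infty$ elsewhere. By Schur complements,

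$$H(\mathbf K)=\sup\Big[\mathbf 1^\top\boldsymbol\alpha+\rho\sum_i\big(\tau\nu_i-\langle Z_i,K_i\rangle\big)\Big]\quad\text{subject to}\quad\begin{pmatrix}Z_i-\nu_iI&\boldsymbol\beta\\\boldsymbol\beta^\top&2\rho\gamma_i\end{pmatrix}\succeq0\ \ \forall i,$$

where $\boldsymbol\alpha\in\mathcal A$, $\boldsymbol\nu\ge0$ and $\sum_i\gamma_i\le1$. The constraints define a closed convex set, on which $(\boldsymbol\alpha,\boldsymbol\gamma,\boldsymbol\nu)$ is bounded whenever $\mathbf Z$ is. Maximizing over these three variables therefore leaves a closed concave function of $\mathbf Z$. By [10, Theorem 23.5], the subgradients of $H$ are the tuples $-\rho\mathbf Z$ that come from maximizers.

At a solution, the sum rule [10, Theorem 23.8] now gives a maximizer with $Z_i\in\partial L(K_i-S_i)$. Since $\Omega>0$, we have $\boldsymbol\beta\ne0$. Hence $\gamma_i>0$, and the matrix $X_i$ defined by (4) is psd. The value of the maximizer is

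$$\Big[\mathbf 1^\top\boldsymbol\alpha-\sum_i\frac{\boldsymbol\beta^\top K_i\boldsymbol\beta}{2\gamma_i}\Big]-\rho\sum_i\big(\nu_i(\operatorname{tr}K_i-\tau)+\langle X_i,K_i\rangle\big).$$

This equals $\Omega(\mathbf K)$ only if the remaining conditions hold. $\square$

## 3 Rank of the Learned Kernels

Throughout this section we use that $Z\in\partial L(E)$ if and only if $E_{jk}\in\partial\ell^*(Z_{jk})$ for all $j,k$.

### 3.1 Schoenberg losses preserve rank

Let $\ell$ be a Schoenberg loss. If $R<\infty$ and $\partial\ell^*(R)\ne\emptyset$, the series for $\phi$ converges at $\pm R$, and $\partial\ell^*(R)=[\phi(R),\infty)$. By the Schur product theorem, $\phi[Z]\succeq0$ for every psd $Z$ on which it is defined.

**Theorem 3.1.** *For a Schoenberg loss, (3) has a solution of the form*

$$K_i=S_i+\phi[Z_i]+D_i,\qquad Z_i=\frac{\boldsymbol\beta\boldsymbol\beta^\top}{2\rho\gamma_i}+\nu_iI+U_iU_i^\top,\qquad U_i\in\mathbb R^{n\times\kappa(S_i)}, \tag{5}$$

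*with $\nu_i\ge0$ and $D_i$ diagonal and nonnegative. In particular, $K_i\succeq S_i$ and $\operatorname{rank}K_i\ge n_+(S_i)$. If $\ell$ is strictly convex, the solution is unique and $D_i=0$.*

*Proof.* Take any solution with its multipliers (4), and drop the index $i$. Then $K-S=\phi[Z]+N$, where $N_{jk}\ne0$ is possible only if $Z_{jk}=R\operatorname{sgn}N_{jk}$. In that event $Z_{jj}=Z_{kk}=R$, because $Z$ is psd with entries in $[-R,R]$.

Let $D$ be diagonal with $D_{jj}=\sum_k|N_{jk}|$, and put $K'=S+\phi[Z]+D$. Diagonal dominance gives $K'\succeq K$. The matrix $Z$ is a subgradient of $L$ at both $K-S$ and $K'-S$, so

$$L(K'-S)-L(K-S)=\langle Z,D-N\rangle=0.$$

Since $\Omega$ is nonincreasing, replacing each $K$ by $K'$ gives another solution.

We have $K'\succeq S$, so $\operatorname{rank}K'\ge n_+(S)$. Lemma 2.1 gives $K'X=0$, whence $\operatorname{rank}X\le\kappa(S)$ and $X=UU^\top$ as required. If $\ell$ is strictly convex, then so is $F$, and all subgradients of $\ell$ lie in $(-R,R)$. Hence the solution is unique and $N=0$. $\square$

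Off the diagonal, the learned kernel is thus the similarity plus a dot-product kernel on a space of dimension $\kappa(S_i)+1$. We can optimize over this representation directly. With $Z_i$ as in (5), define

$$\Phi(\boldsymbol\alpha,\boldsymbol\gamma,\boldsymbol\nu,U_1,\dots,U_m)=\mathbf 1^\top\boldsymbol\alpha+\rho\sum_i\Big[\tau\nu_i-\langle S_i,Z_i\rangle-\sum_{j,k}\ell^*\big((Z_i)_{jk}\big)\Big].$$

The domain is $\boldsymbol\alpha\in\mathcal A$, $\boldsymbol\gamma>0$, $\sum_i\gamma_i\le1$, $\boldsymbol\nu\ge0$, with all entries of each $Z_i$ in $(-R,R)$. A gradient takes $O(n^2\sum_i(\kappa(S_i)+1))$ arithmetic operations and evaluations of $\phi$, with no eigen-decomposition.

**Proposition 3.2.** *For a strictly convex Schoenberg loss, $\max\Phi=\min F$. Every local maximizer of $\Phi$ is global and yields the solution $K_i=S_i+\phi[Z_i]$ of (3).*

*Proof.* The Fenchel–Young inequality gives $\Phi\le\min F$, with equality at multipliers satisfying Lemma 2.1. By Theorem 3.1, such a point lies in the domain.

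At a local maximizer put $K_i=S_i+\phi[Z_i]\succeq S_i$. Then

$$d\Phi=\mathbf 1^\top d\boldsymbol\alpha+\rho\sum_i\big(\tau\,d\nu_i-\langle K_i,dZ_i\rangle\big),$$

so $K_iU_i=0$. If $U_i$ has rank $\kappa(S_i)$, then $K_i$ has that many zero eigenvalues and $n-\kappa(S_i)$ positive ones, so it is psd. Otherwise we use the standard argument of [2, 7]. Take a unit vector $\mathbf c\in\ker U_i$. The perturbation $U_i+t\mathbf x\mathbf c^\top$ adds $t^2\mathbf x\mathbf x^\top$ to $Z_i$, so $\mathbf x^\top K_i\mathbf x\ge0$ for every $\mathbf x$.

Stationarity in $\nu_i$ gives $\operatorname{tr}K_i\ge\tau$ and $\nu_i(\operatorname{tr}K_i-\tau)=0$. The gradient in $(\boldsymbol\alpha,\boldsymbol\gamma)$ equals that of the concave function $\mathbf 1^\top\boldsymbol\alpha-\sum_i\boldsymbol\beta^\top K_i\boldsymbol\beta/(2\gamma_i)$ with $\mathbf K$ fixed. So $(\boldsymbol\alpha,\boldsymbol\gamma)$ attains $\Omega(\mathbf K)$, and Lemma 2.1 applies. $\square$

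### 3.2 Blocks and frames

Now let $\ell$ be any other loss. We build instances backwards, choosing $K$ and $Z$ in (4) and setting $S=K-\phi[Z]$. Every optimal kernel vanishes on the range of $X$, and on that range the quadratic form of $S$ is that of $-\phi[Z]$. We therefore need $\phi[Z]$ to be negative on almost all of the range of $Z$ itself. Negative directions of $\phi[Z]$ will let us raise the rank of $Z$, and a higher rank will supply more negative directions.

Call a matrix *regular* if its entries lie in $(-R,R)$ and avoid the countably many discontinuities of $\phi$. The *index* of a rectangular matrix $V$ is $n_-(\phi[VV^\top])$. Given $\bar z\in(0,R)$, call $V$ an *$\eta$-block* if:

- $VV^\top$ is regular, with diagonal entries less than $\bar z$;
- all entries outside the first column have modulus less than $\eta$;
- the second column sums to zero.

The next lemma uses two classical tools: Horn's test matrices and smoothing argument [5], and the eigenspaces of the Hamming scheme [4].

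**Lemma 3.3.** *If $\ell$ is not a Schoenberg loss, there are $\bar z\in(0,R)$ and an integer $d\ge2$ with the following properties.*

*(a) For each $r\ge0$ there is $s$ such that, for every $\eta>0$, some $s\times(r+2)$ $\eta$-block has index at least $r+1$ and nonzero second column.*

*(b) For each $q\ge2$ and $\eta>0$, some $q^d\times(dq+2)$ $\eta$-block has index at least $(q-1)^d$.*

*Proof.* Write $\Delta_h\phi(z)=\phi(z+h)-\phi(z)$. Index rows and columns by $\{1,\dots,q\}^d$, and let $B_j$ be the $0/1$ matrix recording agreement in coordinate $j$. It is psd of rank $q$. Newton's difference formula gives

$$\phi\Big[zJ+h\sum_jB_j\Big]=\sum_{T\subseteq\{1,\dots,d\}}\Delta_h^{|T|}\phi(z)\,B_T, \tag{6}$$

where $B_T$ is the Kronecker product with factors $I_q$ in the positions of $T$ and $J_q$ elsewhere. On $(\mathbf 1^\perp)^{\otimes d}$, which has dimension $(q-1)^d$, this matrix acts as the scalar $\Delta_h^d\phi(z)$.

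*Case 1: some distributional derivative $\phi^{(d)}$ is not nonnegative on $(0,R)$.* Necessarily $d\ge2$. There is a smooth $\chi\ge0$ with compact support in $(0,R)$ such that $G(t)=\int\phi(z+t)\chi(z)\,dz$ has $G^{(d)}(0)<0$. Choose $\bar z$ to the right of this support.

For $0\le j\le d$ put $x_j=j-d/2$ and $w_j=(-1)^{d-j}\binom dj$. Then $\sum_jw_jx_j^k$ is $0$ for $k<d$ and $d!$ for $k=d$. Taylor's formula gives

$$\sum_{j,k}w_jw_kG(hx_jx_k)=d!\,G^{(d)}(0)h^d+o(h^d),\qquad\Delta_h^dG(0)=G^{(d)}(0)h^d+o(h^d).$$

Fix a small $h>0$. Each of $\mathbf w^\top\phi[zJ+h\mathbf x\mathbf x^\top]\mathbf w$ and $\Delta_h^d\phi(z)$ is then negative for a set of $z\in\operatorname{supp}\chi$ of positive measure. Within either set, all but countably many $z$ make the matrices below regular.

For (a), take $z$ in the first set and $V=[\sqrt z\,\mathbf 1\ \ \ I_{r+1}\otimes\sqrt h\,\mathbf x]$. The off-diagonal blocks of $\phi[VV^\top]$ are constant and $\mathbf w\perp\mathbf 1$. So the $r+1$ vectors $\mathbf e_j\otimes\mathbf w$ span a negative subspace. For (b), take $z$ in the second set and $V=[\sqrt z\,\mathbf 1\ \ \mathbf 0\ \ W]$ with $WW^\top=h\sum_jB_j$, and apply (6).

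*Case 2: all distributional derivatives are nonnegative on $(0,R)$.* Then each of them is a convex function, so $\phi$ is smooth there. Bernstein's theorem [13, Chapter IV] says that a smooth function on $(0,R)$ whose derivatives of all orders $j\ge0$ are nonnegative equals a series $\sum_{j\ge0}c_jz^j$ with $c_j\ge0$. Since $\ell$ is not a Schoenberg loss, there is a least even $e$ with $c_e>0$. As $\phi$ is odd, for small $z\ne0$,

$$\phi(z)=\pi(z)-2c_ez^e\,1_{\{z<0\}}+O(|z|^{e+1}), \tag{7}$$

where $\pi$ is a polynomial of degree $e$. The only possible discontinuity is at $0$. Take any $\bar z$, and put $d=e+2$.

For (b), let $V=[\mathbf 0\ \ \mathbf 0\ \ W]$ with $WW^\top=-hJ+qh\sum_jB_j$. This matrix is psd because $qB_1\succeq J$. It has rank at most $dq$ and no zero entry. By (7), $\Delta_{qh}^d\phi(-h)=-2c_eh^e+O(h^{e+1})$, which is negative for small $h$. Now apply (6).

For (a), let $N=r+e+2$ and $\xi_j=2^{j-N/2-1/4}$ for $1\le j\le N$. Put $\mathbf x=(\boldsymbol\xi,-\boldsymbol\xi)$ and $V=\sqrt h\,[\mathbf 1\ \ \mathbf x\ \ 0]$, with $r$ zero columns. No entry of $VV^\top$ is zero. The matrix with entries $(1+x_jx_k)^e1_{\{1+x_jx_k<0\}}$ has the form $\left(\begin{smallmatrix}0&T\\T&0\end{smallmatrix}\right)$, where $T_{jk}\ne0$ exactly when $j+k>N$. Hence $T$ is invertible, and this matrix is positive definite on a subspace of dimension $N$.

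Intersect that subspace with the orthogonal complement of the entrywise powers $\mathbf x^0,\dots,\mathbf x^e$. The intersection has dimension at least $r+1$, and $\pi[VV^\top]$ vanishes on it. By (7), $\phi[VV^\top]$ is negative definite on it for small $h$. $\square$

Put $\lambda=(2\rho m^3)^{-1/2}$. Call $U=[\mathbf a\ \ \mathbf b\ \ P]$, where $P$ has $r$ columns, an *$r$-frame* if:

- **(F1)** $UU^\top$ is regular and $\mathbf a$ has no zero entry;
- **(F2)** $\mathbf 1^\top\mathbf b=0$ and $0<\|\mathbf b\|_\infty\le C\sqrt{m/(2\rho)}$;
- **(F3)** $(t\mathbf b+P\mathbf c)^\top\phi[UU^\top](t\mathbf b+P\mathbf c)<\lambda\|\mathbf b\|_1t^2$ for all $(t,\mathbf c)\ne0$.

By (F3), $P$ has rank $r$. In the final instance, $\mathbf a$ accounts for the one exceptional eigenvalue, $\mathbf b$ is proportional to $\boldsymbol\beta$, and the columns of $P$ are the lost directions.

**Lemma 3.4.** *Let $U$ be an $r$-frame of index $k$.*

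*(i) For each $s$ there is $\eta>0$ such that any $s\times(r+2)$ $\eta$-block $V$ can be appended below $U$, after an arbitrarily small change of its first column, to give an $r$-frame. The new index is at least $k$ and at least the index of $V$.*

*(ii) If $r\le r'\le k$, columns can be appended to $U$ to give an $r'$-frame. If also $r'\le k-1$ and $\mathbf v^\top P=0$, the new columns can be chosen orthogonal to $\mathbf v$.*

*Proof.* (i) The entries of the enlarged Gram matrix lie in a compact subinterval of $(-R,R)$ that does not depend on $V$, and $\phi$ is bounded there. So the left side of (F3) changes by $O(\eta)(t^2+\|\mathbf c\|^2)$, while the right side does not decrease. Thus (F2) and (F3) persist for small $\eta$.

Since $\mathbf a$ has no zero entry, every new Gram entry is a nonconstant polynomial in the first column of $V$. Hence (F1) holds for almost every choice of that column. A small change of the column cannot lower the index of $V$, by regularity. Finally, $n_-$ of a matrix is at least $n_-$ of any principal submatrix.

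(ii) The quadratic form

$$Q(t,\mathbf x)=\mathbf x^\top\phi[UU^\top]\mathbf x-\lambda\|\mathbf b\|_1t^2$$

has $k+1$ negative eigenvalues. By (F3), it is negative definite on $\mathcal N=\{(t,t\mathbf b+P\mathbf c)\}$, which has dimension $r+1$. Using the $Q$-orthogonal complement of $\mathcal N$, extend $\mathcal N$ to a negative subspace of dimension $r'+1$. After subtracting multiples of $(1,\mathbf b)$, the added basis vectors have the form $(0,\mathbf w)$. Let $W$ have these vectors $\mathbf w$ as columns.

By regularity, $\phi[UU^\top+\theta^2WW^\top]\to\phi[UU^\top]$ as $\theta\to0$. The extended subspace does not depend on $\theta$, so it stays negative for small $\theta$. Hence $[U\ \ \theta W]$ satisfies (F3), and it satisfies (F1) for all but countably many small $\theta>0$.

For the last assertion, work inside $\{(t,\mathbf x):\mathbf v^\top\mathbf x=t\,\mathbf v^\top\mathbf b\}$. This subspace contains $\mathcal N$, and $Q$ has at least $k$ negative eigenvalues on it. $\square$

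### 3.3 Rank collapse under every other loss

**Theorem 3.5.** *Suppose $\ell$ is not a Schoenberg loss, and let $d$ be as in Lemma 3.3. Fix any $m\ge1$, $C>0$, $\rho>0$ and $\tau\ge0$. For all large $n$ there are labels $\mathbf y$ and a matrix $S\in\mathbb S^n$ with $n_+(S)\ge n-1$ such that every solution of (3) with $S_1=\dots=S_m=S$ satisfies*

$$\operatorname{rank}K_i=O(n^{1-1/d}),\qquad i=1,\dots,m.$$

*The implied constant depends only on $\ell$.*

*Proof.* *Step 1: $r$-frames exist for all $r$.* Take a block from Lemma 3.3(a) with $r=0$, perturbing its first column if needed for (F1). For small $\eta$ it is a $0$-frame, because

$$\mathbf b^\top\phi[UU^\top]\mathbf b\le\phi(\bar z)\|\mathbf b\|_1^2<\lambda\|\mathbf b\|_1.$$

Given an $r$-frame, Lemmas 3.3(a) and 3.4(i) raise its index to at least $r+1$. Lemma 3.4(ii) then gives an $(r+1)$-frame. The number of rows used depends only on $r$ and $\ell$.

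*Step 2: for $r\ge1$, $cr$ rows suffice, with $c$ depending only on $\ell$.* For large $r$ put $q=\lceil r^{1/d}\rceil+1$. Then $dq\le r/2$, $(q-1)^d\ge r$ and $q^d\le3^dr$. By induction, there is a $dq$-frame with at most $cr/2$ rows. Append a block from Lemma 3.3(b), and then append columns. The result is an $r$-frame with at most $(c/2+3^d)r$ rows. So any $c\ge2\cdot3^d$ that covers the finitely many initial cases will do.

*Step 3: the final frame.* Let $q$ be the largest integer with $q^d+(c+1)dq+2\le n$. Put $r=dq$ and $r'=(q-1)^d-1$. For large $n$ we have $r'\ge r$ and

$$n-r'=O(q^{d-1})=O(n^{1-1/d}). \tag{8}$$

Take the $r$-frame of Step 2 and append a block from Lemma 3.3(b). The index is now at least $r'+1$, and at least $r+2$ more rows are needed to reach $n$. Supply them as one further block with zero second column, chosen so that any $r+1$ of its rows are linearly independent. Generic small entries achieve this, and the property survives the small change in Lemma 3.4(i).

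Define $\mathbf v\in\mathbb R^n$ as follows. Outside the last block, put $v_j=1$ if $b_j\ge0$ and $v_j=-1$ otherwise. The rows of $[\mathbf a\ \ P]$ in the last block span $\mathbb R^{r+1}$, so the remaining coordinates can be chosen to make $\mathbf v^\top[\mathbf a\ \ P]=0$. These rows also have a linear dependence with no zero coefficient. Adding a large multiple of it ensures $|v_j|\ge1$ for all $j$. Note that $\mathbf v^\top\mathbf b=\|\mathbf b\|_1$.

Use Lemma 3.4(ii) to pass to an $r'$-frame $U=[\mathbf a\ \ \mathbf b\ \ P]$, still with $\mathbf v^\top[\mathbf a\ \ P]=0$.

*Step 4: the instance.* Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}U)^\perp$. It is nonzero because $r'+2<n$. For $M>0$ set

$$\mathbf y=\operatorname{sgn}\mathbf v,\qquad\boldsymbol\beta=\sqrt{2\rho/m}\;\mathbf b,\qquad K=\frac{\mathbf v\mathbf v^\top}{m^2\,\mathbf v^\top\boldsymbol\beta}+M\Pi,\qquad S=K-\phi[UU^\top].$$

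We have $(t\mathbf b+P\mathbf c)^\top K(t\mathbf b+P\mathbf c)=\lambda\|\mathbf b\|_1t^2$. By (F3), $S$ is therefore positive definite on $\operatorname{range}[\mathbf b\ \ P]$. For large $M$, a Schur complement shows that $S$ is positive definite on

$$\operatorname{range}[\mathbf b\ \ P]\oplus(\operatorname{range}U)^\perp.$$

This subspace has codimension at most one, so $n_+(S)\ge n-1$. Increase $M$ if necessary so that $\operatorname{tr}K\ge\tau$.

*Step 5: optimality.* By (F2), both labels occur and $\boldsymbol\alpha=\mathrm{diag}(\mathbf y)\boldsymbol\beta=|\boldsymbol\beta|$ lies in $\mathcal A$. Since $m^2K\boldsymbol\beta=\mathbf v$, the objective in (1) for the kernel $m^2K$ has partial derivatives $1-|v_j|$ at $\boldsymbol\alpha$. These are nonpositive, and they vanish where $\alpha_j>0$. So $\boldsymbol\alpha$ attains $\omega(m^2K)$. Every feasible $\boldsymbol\gamma$ has $\sum_i1/\gamma_i\ge m^2$, so $(\boldsymbol\alpha,\mathbf 1/m)$ attains $\Omega(K,\dots,K)$.

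Take $\nu_i=0$ and $X_i=\mathbf a\mathbf a^\top+PP^\top$. Then $Z_i=UU^\top\in\partial L(K-S)$ and $KX_i=0$, so (4) holds. By Lemma 2.1, every optimal kernel annihilates the $r'$ independent columns of $P$. The theorem follows from (8). $\square$

### 3.4 One kernel from several similarity matrices

**Theorem 3.6.** *Consider (2) with $m\ge2$.*

*(a) If $\ell$ is a multiple of $x^2$, the solution has rank at least $n-\sum_i\kappa(S_i)$.*

*(b) For every other loss there is $d\ge2$ such that, for all large $n$, some instance with all $\kappa(S_i)\le2$ has only solutions of rank $O(n^{1-1/d})$.*

*Proof.* (a) The problem reduces to the case of one matrix, the mean $\bar S$. This matrix is positive definite on the intersection of the positive spectral subspaces of the $S_i$. Hence $\kappa(\bar S)\le\sum_i\kappa(S_i)$, and Theorem 3.1 applies.

(b) For $\delta\ge0$ take $S_1=S+\delta J$, $S_2=S-\delta J$ and $S_i=S$ for $i>2$, so that $\kappa(S_i)\le\kappa(S)+1$. Up to a constant, (2) is then the one-matrix problem for the loss

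$$\ell_\delta(x)=\ell(x-\delta)+\ell(x+\delta)+(m-2)\ell(x)-2\ell(\delta).$$

By Theorem 3.5, it suffices to show that $\ell$ is quadratic if every $\ell_\delta$ is a Schoenberg loss.

The right derivative of a Schoenberg loss at $x>0$ is $\sup\{z\in[0,R):\phi(z)\le x\}$. It is concave in $x$, because $\phi$ is convex on $[0,R)$. Applying this to $\ell_0=m\ell$ shows that $\psi=\ell'_+$ is concave on $(0,\infty)$. As $\psi$ is also nondecreasing, $\Delta_h^2\psi(x)\to0$ when $x\to\infty$.

Fix $u\in\mathbb R$ and $h>0$. For $\delta>|u|$, concavity of $(\ell_\delta)'_+$ at $u+\delta$ gives

$$\Delta_h^2\psi(u)+\Delta_h^2\psi(u+2\delta)+(m-2)\Delta_h^2\psi(u+\delta)\le0.$$

Letting $\delta\to\infty$ gives $\Delta_h^2\psi(u)\le0$. So the monotone function $\psi$ is concave on all of $\mathbb R$. It is then continuous, and therefore odd. An odd concave function is linear. $\square$

### 3.5 Discussion

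In Theorem 3.5, $n-1$ cannot in general be replaced by $n$. Take $\ell(x)=|x|^p/p$ with $p>1$, and let $m=1$, $\tau=0$, $S\succ0$. Maximize $\Phi$ over $\boldsymbol\alpha$ with $\gamma_1=1$ and $\nu_1=0$. Since $\phi$ is multiplicative, $K=S+\phi[\boldsymbol\beta\boldsymbol\beta^\top/(2\rho)]\succeq S$. Stationarity shows that $\boldsymbol\alpha$ attains $\omega(K)$, so $K$ is the unique solution by Lemma 2.1, and it has full rank.

For each large $n$, the collapse also occurs under the equality constraint of [8], for all sufficiently large $\tau$. One simply chooses $M$ so that $\operatorname{tr}K=\tau$.

These are worst-case statements about exact rank. The construction gives no lower bound on the size of the lost eigenvalues, and we do not claim that the exponent $1-1/d$ is optimal.

## 4 Examples and Results

### 4.1 Common loss functions

Table 1 applies Theorems 3.1 and 3.5, with $d$ read from the proof of Lemma 3.3. In the last column, "$\ge n-1$" holds for some solution of every instance, and each $O(\cdot)$ bound holds for every solution of some instance.

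Table 1: Rank of the learned kernels in (3) when all $\kappa(S_i)\le1$

| Loss | $\phi(z)$ for $0<z<R$ | Rank |
|---|---|---|
| $\lvert x\rvert$ | $0$ | $\ge n-1$ |
| $\lvert x\rvert^p/p$, $p=\frac{2j}{2j-1}$ | $z^{2j-1}$ | $\ge n-1$ |
| Huber | $z$ | $\ge n-1$ |
| $\log\cosh x$ | $\operatorname{artanh}z$ | $\ge n-1$ |
| $\sqrt{1+x^2}-1$ | $z/\sqrt{1-z^2}$ | $\ge n-1$ |
| $\lvert x\rvert^p/p$, $p>2$ | $z^{1/(p-1)}$ | $O(n^{1/2})$ |
| $\max(\lvert x\rvert-1,0)$ | $1$ | $O(n^{1/2})$ |
| $\lvert x\rvert+x^2/2$ | $\max(z-1,0)$ | $O(n^{2/3})$ |
| $\frac23\lvert x\rvert^{3/2}$ | $z^2$ | $O(n^{3/4})$ |

The absolute and squared losses each preserve rank, but their sum does not.

The absolute loss also separates the two formulations, both of which are run with it in [8]. In (3), some solution changes only the diagonals of the $S_i$, by (5). In (2) with $m\ge2$, the function $\phi$ belonging to $\ell_\delta$ has a jump for $\delta>0$. Hence $d=2$, and the rank can fall to $O(\sqrt n)$.

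### 4.2 An explicit instance

If more negative eigenvalues are allowed, the collapse can be checked by hand and the lost eigenvalues have constant size. Let $n=q^2$ with $q$ even, and take $m=1$, $\tau=0$ and $\ell(x)=|x|^3/3$. With $Z=B_1+B_2$ as in (6), put

$$S=-\phi[Z]=(2-\sqrt2)I-Z.$$

This matrix has $(q-1)^2$ eigenvalues equal to $2-\sqrt2$. Choose balanced labels that depend only on the first coordinate, so that $Z\mathbf y=q\mathbf y$.

For $\rho\ge qC^2/2$, the matrix $X=Z-C^2\mathbf y\mathbf y^\top/(2\rho)$ is psd, and (4) holds with $K=0$ and $\boldsymbol\alpha=C\mathbf 1$. So the unique learned kernel is the zero matrix. On the same data, the squared loss and the loss $|x|^{4/3}$ both give rank at least $(q-1)^2$.

## 5 Conclusion

Whether kernel learning keeps the dimensions of a nearly psd similarity matrix is decided by the conjugate of the loss. If the conjugate is a power series with nonnegative coefficients, each nonpositive eigenvalue need cost at most one dimension. Otherwise a single such eigenvalue can cost almost all of them. The smallest attainable rank for a given loss, and the effect of a tight upper bound on the trace, remain open.
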